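# Median weights from pairwise comparison matrices: a three-quarters majority theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weights derived from a pairwise comparison matrix are efficient if no other weights fit some judgment better and none worse. This only rules out unanimous objections. We determine how small the majority of judgments against a vector of weights can always be kept.

For one complete reciprocal matrix, or a panel of them, consider the median weights, which minimize the sum of the absolute logarithmic discrepancies. We prove that no change of these weights improves more than three judgments for each judgment it worsens. No method achieves a smaller constant for all orders, and no other convex, strictly increasing loss guarantees this one. In contrast, from order three on, the eigenvector and the geometric mean can be outvoted by all judgments but one. So can every differentiable method that treats the decisions symmetrically and is exact on consistent matrices.

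For complete matrices, the median weights are also within a factor 3 of optimal for every symmetric norm of the logarithmic discrepancies, and their $(7k-6)$-th largest such discrepancy is at most three times the $k$-th largest of any other weights. The factor 3 cannot be lowered for all orders. For incomplete matrices we prove a weaker majority bound, with a logarithmic loss.

**Keywords:** Analytic Hierarchy Process, Vector Optimization, Majority rule, Regression depth, Eigenvector method.

## 1 Introduction

In the Analytic Hierarchy Process [23], weights $x_1,\dots,x_N$ for $N\ge2$ decisions are computed from estimates of their ratios. We allow a panel of $K\ge1$ experts. Expert $k$ supplies a positive matrix $A^k=(a^k_{ij})$ with

$$a^k_{ij}\approx \frac{x_i}{x_j},\qquad a^k_{ji}=\frac1{a^k_{ij}}.$$

A *judgment* is a pair $\{i,j\}$ together with an expert $k$, so there are $m=KN(N-1)/2$ judgments. The case $K=1$ is that of a single matrix, and then we omit the superscript.

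Many procedures turn the judgments into weights, the best known being the Eigenvector Method (EM) [23] and the row geometric mean [13]. Blanquero, Carrizosa and Conde [3] proposed to compare them through the vector-optimization problem of making all discrepancies small at once. For $K=1$ they characterized its efficient solutions by the strong connectivity of a digraph. They showed that the geometric mean is always efficient and that EM is not. Later work has described the efficient set and tested particular methods, see e.g. [4, 5, 6, 16, 17].

Efficiency does not settle the choice of weights. An efficient vector may be opposed by nearly every judgment, provided that one judgment defends it. To measure this, give each judgment a *discrepancy*: a function of the ratio $t=x_i/x_j$ that is strictly decreasing on $(0,a^k_{ij}]$ and strictly increasing on $[a^k_{ij},\infty)$. Examples are $|t-a^k_{ij}|$ and $|\log t-\log a^k_{ij}|$. When $x$ is replaced by $x'$, let

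$$I(x,x')=\text{number of judgments improved},\qquad W(x,x')=\text{number of judgments worsened},$$

meaning that their discrepancy strictly decreases or strictly increases. Then $x$ is efficient iff $W(x,x')=0$ implies $I(x,x')=0$. Our results on $I$ and $W$ hold for every choice of discrepancies.

Let $e(x)\in\mathbb R^m$ be the vector of logarithmic discrepancies $|\log(x_i/x_j)-\log a^k_{ij}|$. Let $\Omega\subseteq\mathbb R^N_{++}$ be a nonempty set defined by finitely many constraints $x_i\le c_{ij}x_j$, with $c_{ij}>0$. Such constraints can impose a ranking or bounds on ratios; there may be none. A *median vector* is an optimal solution of

$$\min_{x\in\Omega}\ \sum_{\nu=1}^m e_\nu(x). \tag{L}$$

In the variables $\log x_i$ this is a linear program, and its minimum is attained. The method is classical [7, 8, 12], see also [20, 25].

We show that median vectors solve the vector-optimization problem in two strong senses.

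First, a median vector $\hat x$ satisfies $I(\hat x,x)\le3W(\hat x,x)$ for all $x\in\Omega$. Also $I(\hat x,x)\le\theta_Nm$, where

$$\theta_N=1-\frac{\lfloor N^2/4\rfloor}{N(N-1)}<\frac34 .$$

Thus $\theta_2=1/2$, $\theta_3=\theta_4=2/3$, and $\theta_N\to3/4$. For every $N$ and $K$ we construct matrices for which no weights at all beat the second bound by more than $(N-1)/2$ (Theorems 4 and 5). Other convex losses, and the usual smooth methods, fail the first bound (Theorems 7 and 16).

Second, one median vector is nearly optimal for all symmetric norms of $e(x)$ at once, and for all additive increasing losses, convex or not, up to constant factors in the discrepancies and in the total (Theorem 10 and Corollary 11). The constants depend neither on $N$, nor on $K$, nor on the inconsistency of the judgments.

The closest earlier results are the following. In the unconstrained case, $m-\max_{x'}I(x,x')$ is the regression depth [22] of $\log x$ with respect to the hyperplanes $y_i-y_j=\log a^k_{ij}$. The centerpoint theorem for regression depth [1, 24] gives weights with $I\le(1-1/N)m$, the same threshold as in Greenberg's theorem on majority equilibria [18]. This bound tends to unanimity as $N$ grows. Caplin and Nalebuff [9] obtained a dimension-free threshold in spatial voting, under a concavity assumption on the distribution of voters. Here the judgments are arbitrary. For EM, Bozóki and Fülöp [6] proved weak efficiency, that is, $I\le m-1$.

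Lemma 3 below is the standard optimality condition for (L), cf. [20]. Counting feedback arcs through balanced cuts is also known [19], and it gives the bound $(N^2-1)/8$ for regular tournaments that corresponds to the second part of Theorem 4. Simultaneous approximation of many norms has been studied in scheduling and clustering [2, 10, 14]. For problem (L), Bryson [7] showed resistance to a single outlier. We know of no earlier determination of the majority threshold, and of no earlier version of Theorem 10.

## 2 A test for majorities

We use the digraph of [3], with one copy for each expert.

**Definition 1** *For $x\in\mathbb R^N_{++}$, the multidigraph $G(x)$ on $\{1,\dots,N\}$ has one arc $(i,j)$, $i\ne j$, for each $k$ such that $x_i/x_j\ge a^k_{ij}$. The arc is strict if this inequality is strict.*

Each judgment gives either one strict arc or two opposite non-strict arcs. Suppose that $x$ is replaced by $(x_i\exp(\varepsilon u_i))_i$, where $u\in\mathbb R^N$ and $\varepsilon>0$. The definition of a discrepancy yields two rules.

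(R1) A judgment giving the arc $(i,j)$ is worsened if $u_i>u_j$, and unchanged if $u_i=u_j$.

(R2) A judgment giving the strict arc $(i,j)$ is improved if $u_i<u_j$ and $\varepsilon$ is small enough.

**Theorem 2** *The maximum of $I(x,x')$ over $x'\in\mathbb R^N_{++}$ is the largest size of an acyclic set of strict arcs of $G(x)$.*

**Proof**
Put $u=\log x'-\log x$. By (R1), every improved judgment gives a strict arc $(i,j)$ with $u_i<u_j$, and these arcs form an acyclic set. Conversely, for any acyclic set of strict arcs there is a vector $u$ that increases along all of them. Apply (R2). □

Every tournament arises as $G(1,\dots,1)$ for a matrix with off-diagonal entries $2$ and $1/2$. Hence computing this maximum is NP-hard, by [11]. Nevertheless, its best general bound is attained by the linear program (L).

The following notation is used in this section and the next. Fix a median vector $\hat x$ and a competitor $x\in\Omega$, and put

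$$u=\log x-\log\hat x,\qquad w_{ij}=\frac1K\,\#\{\text{arcs }(i,j)\text{ of }G(\hat x)\}\in[0,1].$$

Call $S\subseteq\{1,\dots,N\}$ a *level set* if $u_i>u_j$ for all $i\in S$, $j\notin S$.

**Lemma 3** *Every level set $S$ satisfies*

$$w(S):=\sum_{i\in S,\ j\notin S}w_{ij}\ \ge\ \frac{|S|(N-|S|)}2. \tag{1}$$

**Proof**
Multiply the coordinates of $\hat x$ in $S$ by $\exp(\varepsilon)$. If a constraint $x_i\le c_{ij}x_j$ is tight at $\hat x$, feasibility of $x$ gives $u_i\le u_j$, so we cannot have $i\in S$ and $j\notin S$. The new vector is therefore in $\Omega$ for small $\varepsilon>0$.

There are $K|S|(N-|S|)$ judgments across $S$. For the $Kw(S)$ of them that give an arc leaving $S$, the logarithmic discrepancy grows by $\varepsilon$. For the others it falls by $\varepsilon$, if $\varepsilon$ is small. Optimality of $\hat x$ gives (1). □

**Theorem 4** *For every median vector $\hat x$ and every $x\in\Omega$,*

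$$I(\hat x,x)\le3\,W(\hat x,x)\qquad\text{and}\qquad I(\hat x,x)\le\theta_N\,m .$$

**Proof**
Let $b=\sum_{u_i>u_j}w_{ij}$. By (R1), at least $Kb$ judgments are worsened.

Choose a coordinate value $\tau$ of $u$ such that the numbers $p$ of coordinates above $\tau$ and $q$ of coordinates below $\tau$ are both at most $N/2$. Let $n=\max\{p,q\}$, and let $n_0\ge1$ be the number of coordinates equal to $\tau$. Then $n_0\ge N-2n\ge0$. Both $\{i:u_i>\tau\}$ and $\{i:u_i\ge\tau\}$ are level sets, so (1) gives

$$2b\ge n(N-n). \tag{2}$$

The number of pairs whose ratio changes is at most

$$\binom N2-\binom{n_0}2\le\binom N2-\binom{N-2n}2=n(2N-2n-1)\le4b .$$

So at most $4Kb$ judgments have their ratio changed, and at least $Kb$ of these are worsened. Hence $I\le3Kb\le3W$.

For the second bound, at least $K\big(b+\binom{n_0}2\big)$ judgments are not improved. Since $0\le N/2-n\le n_0/2$ and $n_0\ge1$,

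$$n(N-n)+n_0(n_0-1)\ \ge\ \frac{N^2}4-\frac{n_0^2}4+n_0(n_0-1)\ \ge\ \frac{N^2-1}4 .$$

The left-hand side is an integer, so it is at least $\lfloor N^2/4\rfloor$. By (2), at least $K\lfloor N^2/4\rfloor/2=(1-\theta_N)m$ judgments are not improved. □

We now show that no other choice of weights does essentially better. The matrices used perturb those with a constant upper triangle, whose hyperplanes form the Linial arrangement [21].

**Theorem 5** *For all $N\ge2$ and $K\ge1$ there are reciprocal matrices $A^1,\dots,A^K$, with entries arbitrarily close to $1$, with the following property. For every $x\in\mathbb R^N_{++}$ there is $x'\in\mathbb R^N_{++}$ such that*

$$I(x,x')\ge\theta_Nm-\frac{N-1}2 .$$

**Proof**
Fix $\gamma>0$. For $i<j$, choose the numbers $\log a^k_{ij}$ in the interval $(\gamma,\gamma+\gamma/N)$, linearly independent over $\mathbb Q$.

Let $x$ be given, and put $y=\log x$. The judgments that $x$ reproduces exactly contain no cycle, not even two judgments on the same pair, since a cycle would give a rational dependence. Thus there are at most $N-1$ of them.

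The residues of $y_1,\dots,y_N$ modulo $\gamma$ leave a gap of length at least $\gamma/N$. After adding a constant to $y$, we may assume that the *cells*

$$C_r=\{i:\ r\gamma+\gamma/N\le y_i\le(r+1)\gamma\},\qquad r\in\mathbb Z,$$

partition $\{1,\dots,N\}$. For $\sigma=0,1$, merge the cells into blocks $C_{2r+\sigma}\cup C_{2r+\sigma+1}$. Choose $u^\sigma\in\mathbb R^N$, with distinct coordinates, so that lower blocks receive larger values and, within a block, smaller indices receive larger values. Consider a small step from $x$ in each of the two directions $u^0,u^1$.

- Suppose $i<j$ lie in the same cell. Then $|y_i-y_j|<\gamma$, so all judgments on this pair give the strict arc $(j,i)$. Both steps improve them.
- Suppose $i\in C_r$ and $j\in C_{r'}$ with $r\ge r'+2$. Then $y_i-y_j\ge\gamma+\gamma/N$, so all judgments on this pair give the strict arc $(i,j)$. In both mergings $j$ is in a lower block than $i$, so both steps improve them.
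- Suppose $i<j$ lie in adjacent cells, with $i$ in the lower one. Then $y_i<y_j$, all the arcs are strict arcs $(j,i)$, and $u^\sigma_i>u^\sigma_j$ for both $\sigma$. Both steps improve these judgments.
- Suppose $i<j$ lie in adjacent cells, with $i$ in the higher one. The pair shares a block for exactly one $\sigma$, so $u^0$ and $u^1$ order it in opposite ways. Each judgment on it that is not reproduced exactly is improved by one of the two steps.

Let $T_\sigma$ be the number of judgments that step $\sigma$ fails to improve. The four cases give

$$T_0+T_1\le K\sum_r|C_r||C_{r+1}|+(N-1).$$

Moreover,

$$\sum_r|C_r||C_{r+1}|\le\Big(\sum_{r\text{ even}}|C_r|\Big)\Big(\sum_{r\text{ odd}}|C_r|\Big)\le\lfloor N^2/4\rfloor .$$

Hence $\min\{T_0,T_1\}\le(1-\theta_N)m+(N-1)/2$. □

**Corollary 6** *For each $N$, the number $\theta_N$ is the least $\theta$ such that every panel admits weights $x$ with $I(x,x')\le\theta m$ for all $x'\in\mathbb R^N_{++}$. Likewise, $3$ is the least $c$ such that every single reciprocal matrix, of any order, admits weights $x$ with $I(x,x')\le c\,W(x,x')$ for all $x'\in\mathbb R^N_{++}$.*

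**Proof**
Theorem 4 shows that these values are admissible. For the first claim, let $K\to\infty$ in Theorem 5. For the second, $I\le cW$ implies $I\le cm/(1+c)$. Take $K=1$ and let $N\to\infty$. □

The three-to-one property also singles out the absolute value among convex losses.

**Theorem 7** *Let $\rho:[0,\infty)\to\mathbb R$ be convex, strictly increasing and not affine. There are a single reciprocal matrix, a minimizer $x$ of $\sum_\nu\rho(e_\nu(\cdot))$ over $\mathbb R^N_{++}$, and a vector $x'$ such that $I(x,x')>3W(x,x')$.*

**Proof**
The even convex function $f(t)=\rho(|t|)$ has subgradients $0<\psi_1<\psi_2$ at some points $0<t_1<t_2$. Put $g=(\psi_2-\psi_1)/(\psi_2+\psi_1)\in(0,1)$.

For an integer $q\ge1$, let $q_1=\lfloor gq\rfloor$. We choose numbers $s_1,\dots,s_q$, with subgradients of $f$ at these numbers adding up to $-q\psi_1$. Take $q_1$ of them equal to $t_1$, with subgradient $\psi_1$, and $q-q_1-1$ of them equal to $-t_2$, with subgradient $-\psi_2$. The remaining subgradient must then lie in $[-\psi_2,\psi_1]$, and it is attained at some point of $[-t_2,t_1]$.

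Let $N=(2h+1)q$, and split the decisions into groups $V_1,\dots,V_{2h+1}$ of size $q$. Put $\log a_{ij}=0$ within groups. For $r<r'$, define the block $V_r\times V_{r'}$ of $(\log a_{ij})$ as follows:

- if $r'-r\le h$, all its entries are $t_1$;
- if $r'-r>h$, it is the circulant with first row $(s_1,\dots,s_q)$.

Attach to these entries the subgradients above, extended skew-symmetrically, and attach $0$ within groups. A row indexed in $V_r$ receives the total $q\psi_1$ from each of the $h$ groups that follow $V_r$ cyclically, and $-q\psi_1$ from each of the other $h$. All row totals vanish, which is the optimality condition for $x=(1,\dots,1)$.

Take a small step in the direction equal to $-r$ on $V_r$. It leaves the judgments within groups unchanged, and improves all entries equal to $t_1$ in the blocks above. There are $h(3h+1)/2$ blocks of the first kind and $h(h+1)/2$ of the second. Hence

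$$I\ \ge\ \frac{(3h+1)q+(h+1)q_1}{(h+1)(q-q_1)}\ W,\qquad I>0.$$

As $h,q\to\infty$, the fraction tends to $(3+g)/(1-g)>3$. □

## 3 Simultaneous minimization of discrepancies

We now take the sizes of the discrepancies into account. The next two lemmas use only inequality (1) and $0\le w_{ij}\le1$. We write $t_+=\max\{t,0\}$.

**Lemma 8** *For every $\delta\ge0$,*

$$\sum_{i<j}\big(|u_i-u_j|-2\delta\big)_+\ \le\ 2\sum_{i\ne j}w_{ij}\,(u_i-u_j-\delta)_+ .$$

**Proof**
For $\tau\in\mathbb R$, let $P,Y,X,Q$ be the numbers of coordinates of $u$ in

$$(\tau+\delta,\infty),\qquad(\tau,\tau+\delta],\qquad(\tau-\delta,\tau],\qquad(-\infty,\tau-\delta],$$

respectively. Let $B(\tau)$ be the sum of the $w_{ij}$ with $u_i>\tau+\delta$ and $u_j\le\tau$. The inequality to be proved reads

$$\int_{\mathbb R}PQ\,d\tau\le2\int_{\mathbb R}B(\tau)\,d\tau .$$

If $P+Q=0$ for some $\tau$, no difference $|u_i-u_j|$ exceeds $2\delta$, and the left-hand side vanishes. Assume then that $P+Q>0$ for all $\tau$.

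Applying (1) to the level sets $\{i:u_i>\tau+\delta\}$ and $\{i:u_i>\tau-\delta\}$ gives

$$B(\tau)+PY\ge\frac{P(Y+X+Q)}2,\qquad B(\tau-\delta)+XQ\ge\frac{Q(P+Y+X)}2 .$$

Multiply the first inequality by $Q$ and the second by $P$, and add. The terms containing $X$ and $Y$ cancel, leaving

$$Q\,B(\tau)+P\,B(\tau-\delta)\ge\frac{PQ(P+Q)}2 .$$

With $\kappa(\tau)=Q/(P+Q)$, this becomes

$$PQ\le2\kappa(\tau)B(\tau)+2\big(1-\kappa(\tau)\big)B(\tau-\delta).$$

Since $Q$ is nondecreasing in $\tau$ and $P$ is nonincreasing, $\kappa$ is nondecreasing. Therefore

$$\int PQ\,d\tau\le2\int B(\tau)\big(\kappa(\tau)+1-\kappa(\tau+\delta)\big)\,d\tau\le2\int B(\tau)\,d\tau .$$

□

**Lemma 9** *For every $\delta\ge0$,*

$$\#\big\{i<j:\ |u_i-u_j|>2\delta\big\}\ \le\ 6\sum_{u_i-u_j>\delta}w_{ij}.$$

**Proof**
Write $i\succ j$ if $u_i-u_j>\delta$. Let $b=\sum_{i\succ j}w_{ij}$ and $\beta=\sqrt{2b}$. For a level set $S$, let $\ell(S)$ count the pairs $i\succ j$ with $i\in S$, $j\notin S$. Then $w(S)\le b+|S|(N-|S|)-\ell(S)$, so (1) gives

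$$2\ell(S)-|S|(N-|S|)\le\beta^2. \tag{3}$$

Put $\lambda_i=\#\{l:i\succ l\}$ and $\mu_j=\#\{l:l\succ j\}$. If $u_i-u_j>2\delta$, every $l$ satisfies $i\succ l$ or $l\succ j$. It is therefore enough to show that

$$F=\{(i,j):\lambda_i+\mu_j\ge N\}$$

has at most $3\beta^2$ elements.

The set $H=\{i:\lambda_i\ge N/2\}$ is a level set; let $p=|H|$. If $p>0$, take $i_0\in H$ with $u_{i_0}$ smallest. There are at least $N/2$ indices $l$ with $i_0\succ l$. None of them is in $H$, and each satisfies $i\succ l$ for all $i\in H$. Thus $\ell(H)\ge pN/2$, and (3) gives $p\le\beta$. We also have $\ell(H)\ge\sum_{i\in H}\lambda_i-\binom p2$, so (3) gives

$$\sum_{i\in H}(2\lambda_i-N)\le\beta^2. \tag{4}$$

Fix $i\in H$, let $T_i=\{j:(i,j)\in F\}$, and put $t_i=|T_i|$. The set $R_i=\{l:u_l\ge u_i-\delta\}$ has $N-\lambda_i$ elements. For $j\in T_i$, the set $\{l:l\succ j\}$ has at least as many. Both are level sets, and level sets are nested, so $l\succ j$ for all $l\in R_i$ and $j\in T_i$. In particular, $R_i$ and $T_i$ are disjoint.

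The complement of $T_i$ is a level set with $\ell\ge t_i(N-\lambda_i)$. By (3),

$$t_i\big(t_i-(2\lambda_i-N)\big)\le\beta^2 .$$

As $2\lambda_i-N\ge0$, it follows that $t_i\le2\lambda_i-N+\beta$. By (4), at most $\beta^2+p\beta$ elements of $F$ have their first index in $H$.

Replacing $u$ by $-u$ and $w_{ij}$ by $w_{ji}$ preserves (1). Hence $H'=\{j:\mu_j\ge N/2\}$ has $q\le\beta$ elements, and at most $\beta^2+q\beta$ elements of $F$ have their second index in $H'$. Every element of $F$ is of one of these two kinds, and all of $H\times H'$ is of both. Consequently

$$|F|\le2\beta^2+(p+q)\beta-pq=3\beta^2-(\beta-p)(\beta-q)\le3\beta^2 .$$

□

Let $d\in\mathbb R^m$ measure the disagreement between $\hat x$ and $x$: for a judgment $\nu$ on the pair $\{i,j\}$,

$$d_\nu=\Big|\log\frac{\hat x_i}{\hat x_j}-\log\frac{x_i}{x_j}\Big|=|u_i-u_j| .$$

A norm on $\mathbb R^m$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. For $v\in\mathbb R^m$, let $n_\delta(v)$ be the number of coordinates greater than $\delta$.

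**Theorem 10** *Let $\hat x$ be a median vector and $x\in\Omega$.*

1. *For every symmetric norm,*
$$\|d\|\le2\|e(x)\|\qquad\text{and}\qquad\|e(\hat x)\|\le3\|e(x)\| .$$
2. *For every $\delta\ge0$,*
$$n_{2\delta}(d)\le6\,n_\delta(e(x))\qquad\text{and}\qquad n_{3\delta}(e(\hat x))\le7\,n_\delta(e(x)).$$

**Proof**
If a judgment $\nu$, of expert $k$, gives the arc $(i,j)$ of $G(\hat x)$, then

$$e_\nu(x)\ \ge\ \log\frac{x_i}{x_j}-\log a^k_{ij}\ \ge\ u_i-u_j .$$

Each judgment gives at most one arc with $u_i>u_j$. Multiplying Lemmas 8 and 9 by $K$, we therefore obtain

$$\sum_\nu(d_\nu-2\delta)_+\le2\sum_\nu(e_\nu(x)-\delta)_+,\qquad n_{2\delta}(d)\le6\,n_\delta(e(x)). \tag{5}$$

For $v\ge0$, the sum $\Sigma_k(v)$ of the $k$ largest coordinates equals $\min_{\delta\ge0}\big(k\delta+\sum_\nu(v_\nu-\delta)_+\big)$. So (5) gives $\Sigma_k(d)\le2\Sigma_k(e(x))$ for all $k$. Fan's theorem [15] states that if $v,v'\ge0$ and $\Sigma_k(v)\le\Sigma_k(v')$ for all $k$, then $\|v\|\le\|v'\|$ for every symmetric norm. Hence $\|d\|\le2\|e(x)\|$.

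The two remaining claims follow from the coordinatewise inequality $e(\hat x)\le e(x)+d$. □

If $\Omega$ contains true weights $x$, the bounds on $d$ control the errors in the estimated ratios by the errors in the judgments. No assumption on the distribution of those errors is needed.

Write $e_{[k]}(x)$ for the $k$-th largest coordinate of $e(x)$.

**Corollary 11** *Let $\hat x$ be a median vector and $x\in\Omega$. Then*

$$e_{[7k-6]}(\hat x)\le3\,e_{[k]}(x)\qquad\text{whenever }1\le7k-6\le m .$$

*For every nondecreasing $\varphi:[0,\infty)\to[0,\infty)$,*

$$\sum_\nu\varphi\big(e_\nu(\hat x)/3\big)\le7\sum_\nu\varphi\big(e_\nu(x)\big).$$

**Proof**
Take $\delta=e_{[k]}(x)$ in Theorem 10. Then $n_\delta(e(x))\le k-1$, so $n_{3\delta}(e(\hat x))\le7k-7$, which is the first claim. For the second, split the sorted coordinates of $e(\hat x)$ into consecutive groups of at most seven, the $k$-th group starting at position $7k-6$. □

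Thus, after sorting and up to the constants 3 and 7, a median vector dominates every other feasible vector. For example, it minimizes $\sum_\nu e_\nu(x)^p$ within a factor $7\cdot3^p$ for all $0<p<1$ at once. We do not know the best constants in place of 6 and 7. The factor 3, however, cannot be lowered.

**Proposition 12** *Let $K=1$, $N\ge3$ and $\Omega=\mathbb R^N_{++}$. Let $\log a_{12}=1$, and $\log a_{ij}=0$ on all other pairs. Let $\bar x$ be any vector of weights.*

1. *For the $\ell_1$ norm or for the $\ell_\infty$ norm, $\|e(\bar x)\|\ge(3-6/N)\min_x\|e(x)\|$.*
2. *If $C<N-2$ and $n_{c\delta}(e(\bar x))\le C\,n_\delta(e(x))$ for all $x$ and all $\delta\ge0$, then $c\ge3$.*

**Proof**
The vector $\mathbf 1=(1,\dots,1)$ has a single nonzero discrepancy, equal to $1$. The vector $x^*$ with $\log x^*=(1/3,-1/3,0,\dots,0)$ has $\|e(x^*)\|_\infty=1/3$.

Put $t=\log(\bar x_1/\bar x_2)$. The discrepancy of $\bar x$ on $\{1,2\}$ is $|1-t|$. For each $l\ge3$, its discrepancies on $\{1,l\}$ and $\{2,l\}$ add up to at least $|t|$.

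If $t\le2/N$, then $\|e(\bar x)\|_\infty\ge1-2/N$. Otherwise $\|e(\bar x)\|_1\ge1+(N-3)t\ge3-6/N$. This proves part 1.

In part 2, the choice $x=\mathbf 1$, $\delta=0$ forces $t=0$. The choice $x=x^*$, $\delta=1/3$ then gives $1\le c/3$. □

**Remark 13** For norms alone, with $K=1$, $N\ge3$ and no constraints, the geometric mean attains the factor $3-6/N$. Indeed, its signed logarithmic residuals are obtained from those of any $x$ by an orthogonal projection, whose absolute row and column sums equal $(1-2/N)+2(N-2)/N$. The advantage of median vectors lies in Theorem 4 and in part 2 of Theorem 10. Section 5 shows that the geometric mean satisfies neither, with any constants independent of $N$.

## 4 Incomplete matrices

Theorem 10 needs complete matrices. If the judgments form one cycle of length $N$, a median vector may put all the inconsistency on one judgment, although it could be shared equally among $N$. For majorities, on the other hand, the dependence on $N$ is at worst logarithmic.

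**Theorem 14** *Consider any family of $m$ judgments on $N\ge2$ decisions, in which pairs may be missing or repeated. There is $x\in\mathbb R^N_{++}$ such that, for all $x'\in\mathbb R^N_{++}$,*

$$I(x,x')\le\Big(1-\frac1{2\lceil\log_2N\rceil}\Big)m .$$

**Proof**
A bisection of a set $U$ of decisions splits it into parts of sizes $\lfloor|U|/2\rfloor$ and $\lceil|U|/2\rceil$. Let $b(U)$ be the least number of judgments joining the two parts of a bisection, with $b(U)=0$ if $|U|=1$.

Bisect $\{1,\dots,N\}$ optimally, then each part, and so on. After $\lceil\log_2N\rceil$ rounds only singletons remain, and each judgment has been cut exactly once. At the start of some round, the current partition $\mathcal P$ therefore satisfies

$$\sum_{U\in\mathcal P}b(U)\ge\frac m{\lceil\log_2N\rceil}.$$

On each $U\in\mathcal P$, let $x$ minimize, without constraints, the sum of the logarithmic discrepancies of the judgments with both ends in $U$. As in the proof of Lemma 3, for every $S\subseteq U$ at least half of the judgments between $S$ and $U\setminus S$ give an arc of $G(x)$ leaving $S$.

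Given $x'$, let $S$ consist of $\lfloor|U|/2\rfloor$ indices of $U$ with the largest values of $x'_i/x_i$. By (R1), the judgments giving arcs from $S$ to $U\setminus S$ are not improved. There are at least $b(U)/2$ of them. Sum over $U\in\mathcal P$. □

This is an existence result, since the proof uses optimal bisections. We do not know whether the logarithm can be replaced by a constant.

## 5 The Eigenvector Method and majorities

We return to a single complete matrix, without constraints. Weights are normalized by $\sum_i\log x_i=0$.

**Definition 15** *A weighting method is regular if it reproduces every consistent matrix, commutes with relabellings of the decisions, and makes $\log x$ a differentiable function of $(\log a_{ij})_{i<j}$ at the all-ones matrix.*

The geometric mean is regular. So is EM, because the Perron eigenvalue is simple. The same holds for the efficient method of [16], which combines the left and right Perron vectors.

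**Theorem 16** *Let $N\ge3$. For every regular method there are matrices, arbitrarily close to the all-ones matrix, of each of the following kinds.*

1. *The weights $x$ of the method admit $x'$ with $I(x,x')=m-1$ and $W(x,x')=1$.*
2. *The weights of the method fail to reproduce at least $2N-3$ judgments, while other weights reproduce all judgments but one.*

**Proof**
Put $\alpha_{ij}=\log a_{ij}$. The derivative of $\log x_i$ at $\alpha=0$ is a linear form in $\alpha$. For $j,l\ne i$, exchanging $j$ and $l$ reverses the sign of $\alpha_{jl}$ and leaves $x_i$ unchanged. So $\alpha_{jl}$ does not appear in this form. By symmetry the form is $c\sum_j\alpha_{ij}$, with $c$ independent of $i$, and consistent matrices give $c=1/N$. Thus

$$\log x_i=\frac1N\sum_j\alpha_{ij}+o(\|\alpha\|). \tag{6}$$

For each pair $i<j$ other than $(1,N)$, send one unit of flow around the cycle $1\to i\to j\to N\to1$, omitting repeated consecutive nodes. Let $R$ be the skew-symmetric matrix of the total flow. Its row sums vanish, $R_{1N}<0$, and $R_{ij}>0$ for all other $i<j$.

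For $\alpha=tR$, equation (6) gives $\log x=o(t)$. So for small $t>0$, the digraph $G(x)$ consists of the strict arc $(1,N)$ and the strict arcs $(j,i)$ for all other $i<j$. A small step in the direction $u_i=-i$ improves every judgment except the one on $\{1,N\}$, which it worsens. This proves part 1.

For part 2, let $\alpha_{12}=t$ and $\alpha_{ij}=0$ on all other pairs. Equal weights reproduce all judgments but one. By (6), the method has discrepancy $(1-2/N)t+o(t)$ on $\{1,2\}$, and $t/N+o(t)$ on each of the $2N-4$ other pairs containing $1$ or $2$. □

In particular, the bound $I\le m-1$ of [6] for EM is exact. The geometric mean, although always efficient, satisfies no better one.

We finish with the matrix used in [3] to show that EM can be inefficient,

$$A=\begin{pmatrix}1&2&6&2\\ \frac12&1&4&3\\ \frac16&\frac14&1&\frac12\\ \frac12&\frac13&2&1\end{pmatrix}.$$

As computed there, the digraph of its eigenvector has the six strict arcs

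$$(1,3),\ (1,4),\ (2,1),\ (2,3),\ (4,2),\ (4,3).$$

Deleting $(4,2)$ leaves an acyclic set. By Theorem 2, five of the six judgments can be improved together, whereas Theorem 4 allows at most four for a median vector.

Since $a_{12}a_{24}a_{41}=3$, the objective of (L) is at least $\log3$. This value is attained by $\hat x\propto(6,4,1,2)$, which is therefore a median vector. Its only strict arcs form the cycle $1\to4\to2\to1$. Hence no other weights improve more than two of the six judgments.
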